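# Global Stability of Nearly Balanced Flow-Conservation Dynamics on Hypergraphs: The Sharp Exponential Rate of the Worst-Case Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conservative flow dynamics on a connected hypergraph are globally stable on the open simplex when the coupling tensor satisfies tensor generalized detailed balance (TGDB). This paper asks how large a relative error in the tensor entries is harmless for every such system on $n$ nodes, whatever its weights and balanced state. For each fixed maximal interaction order $R\ge2$, the answer is $2^{-n+o(n)}$. An invariant polytope built from subset sums shows that an imbalance of $2^{-n-1}/(nR)$ is always tolerated. Conversely, for all large $n$, there is a system with pairwise and three-body interactions, and imbalance $2^{-n+O(\sqrt n\log n)}$, that has a stable limit cycle. Linearization cannot detect this failure, because the positive equilibrium remains unique and exponentially stable up to imbalance $1/(Rn^4)$. The mechanism is a mass pump. For time-varying weights its optimal gain is exactly $2^{n-1}-1$, whereas the gain at equilibria is at most $n-1$.

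## I. Introduction

In population, chemical and multi-agent networks, the exchange of a conserved quantity between two nodes is often modulated by other nodes. Zhang, Yang, Jiang and Cui [1] model such systems by transition rates generated by the adjacency tensors of a hypergraph. Their TGDB condition requires every entry of every tensor layer to be balanced around one common state $v$. Under TGDB and connectivity they obtain global stability. For sufficiently small tensor perturbations they obtain sensitivity and local input-to-state estimates, which they interpret through the spectral gap of the Jacobian.

TGDB is a list of exact equalities, and the stability it provides holds for all weights. It is therefore natural to ask *how accurately these equalities must hold for global stability to remain true for all weights.*

These models are catalytic mass-action systems, whose entropy theory goes back to Horn and Jackson [2]. Following the program of Craciun [3], recent preprints establish permanence of weakly reversible systems [4] and global convergence under exact detailed balance [5]. The closest perturbation result is due to Yu [6]: a robustly permanent complex-balanced system remains globally stable under small changes of its rates. The admissible radius there is not explicit and depends on the rates. Liang, De Los Rios and Busiello [7], [8] give bounds that are independent of the kinetics, but only for stationary states. For externally switched Markov chains, Saloff-Coste and Zúñiga [9] show that such stationary information can be misleading. To our knowledge, no weight-independent margin for global stability has been determined.

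The contributions are as follows, with $\delta$ denoting the logarithmic imbalance of the tensor.

*1) A sharp bound on excursions:* For time-varying weights, a trajectory starting at $v$ satisfies $\log(x_i/v_i)\le(2^{n-1}-1)\delta$. This is the best constant valid for all $v$ (Theorem 1).

*2) Margins that do not involve the spectral gap:* For constant tensors with connected support, global stability holds when $\delta\le2^{-n-1}/(nR)$. Uniqueness and local stability of the positive equilibrium hold when $\delta\le1/(Rn^4)$ (Theorems 2 and 3).

*3) Optimality of the exponential rate:* For large $n$, an autonomous system with $R=2$ and $\delta\le2^{-n+O(\sqrt n\log n)}$ can have a stable limit cycle (Theorem 4). Its balanced state is necessarily very nonuniform.

Several ingredients have precedents. Polyhedral barriers appear in [3], [4], and monotone partial sums in consensus theory [10]. Exponential gain by repeated doubling is familiar from charge pumps [11], and arithmetic by reaction networks from [12]. Creating sinks by a passage through a fold follows an idea of Newhouse [13]. The final step of our construction is an averaging argument of Pontryagin–Rodygin type [14].

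Section II fixes the setting. Section III proves the positive results, and Section IV constructs the limit cycle. Section V gives two examples, and Section VI concludes.

## II. Preliminaries and Notations

### A. Basic notation

Let $n\ge2$ and $[n]=\{1,\dots,n\}$. Write $\Delta_n$ for the closed probability simplex and $\Delta_n^\circ$ for its positive part. For $S\subseteq[n]$ put $x(S)=\sum_{i\in S}x_i$, and for a multi-index $I$ put $x^I=\prod_{j\in I}x_j$. A *stable cycle* is a nonconstant periodic orbit whose Floquet multipliers, except the trivial one, lie in the open unit disc. We use the following standard fact.

**Lemma 1 (Fast variables [15]).** *Consider a smooth system $\dot u=F(u,w)$, $\tau\dot w=G(u,w)$. Suppose that $G(u,w_0(u))=0$ for a smooth $w_0$, and that $\partial_wG(u,w_0(u))$ is Hurwitz. Then each stable cycle of $\dot u=F(u,w_0(u))$, lifted by $w_0$, is the limit as $\tau\downarrow0$ of stable cycles of the full system, with converging periods.*

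### B. Nearly balanced tensors

The model of [1] is

$$\dot x_i=\sum_{k\ne i}\big(Q_{k\to i}(x)x_k-Q_{i\to k}(x)x_i\big),\qquad Q_{k\to i}(x)=\sum_{r=1}^R\ \sum_{I\in[n]^{r-1}}a_{ikI}\,x^I, \tag{1}$$

with $a_{ikI}\ge0$. It preserves $\Delta_n^\circ$. The layer $r=1$ is pairwise, and the layer $r=2$ describes three-body interactions.

**Assumption 1.** The support graph, which joins $i$ and $k$ when some $a_{ikI}>0$, is connected.

**Definition 1.** For $\delta>0$, the tensor is *$\delta$-balanced at* $v\in\Delta_n^\circ$ if

$$v_k\,a_{ikI}\le e^{\delta}\,v_i\,a_{kiI}\qquad\text{for all } i\ne k \text{ and all } I. \tag{2}$$

It is *$\delta$-balanced* if this holds for some $v$.

The limiting case $\delta=0$ is TGDB. Condition (2) holds exactly when each entry is within a factor $e^{\pm\delta/2}$ of the corresponding entry of a tensor satisfying TGDB at $v$. Indeed, one can compare with $a^0_{ikI}=(a_{ikI}a_{kiI}v_i/v_k)^{1/2}$.

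We call $y_i=x_i/v_i$ the *level* of node $i$. A *channel* is a pair $(\{i,k\},I)$ with nonzero coefficients.

**Definition 2.** The *global margin* $\delta_{\rm gl}(n,R)$ is the supremum of those $\delta$ for which every $\delta$-balanced system (1) satisfying Assumption 1 has an equilibrium that is globally asymptotically stable in $\Delta_n^\circ$.

For $R=1$, system (1) is an irreducible Markov chain, so $\delta_{\rm gl}(n,1)=\infty$.

## III. Nearly Balanced Dynamics on Hypergraphs

### A. An invariant polytope

Fix $v\in\Delta_n^\circ$ and $K>1$. We consider locally Lipschitz curves in $\Delta_n^\circ$ that satisfy, almost everywhere,

$$\dot x_i=\sum_{k\neq i}\Phi_{k\to i},\qquad \Phi_{k\to i}=-\Phi_{i\to k},\qquad \Phi_{k\to i}\le g_{ik}(t)\,(Ky_k-y_i), \tag{3}$$

with $g_{ik}\ge0$. Such a curve is *connected* if $g_{ik},g_{ki}\ge g_0>0$ on the edges of a fixed connected graph. Under (2), solutions of (1) satisfy (3) with $g_{ik}=v_iQ_{i\to k}$ and any $K\ge e^\delta$.

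Let $N(s)$ be the number of nonempty proper subsets $S\subset[n]$ with $v(S)<s$. Define

$$\phi_K(s)=\frac{\int_0^sK^{-N(u)}du}{\int_0^1K^{-N(u)}du},\qquad W_K(x)=\max_{S\subseteq[n]}\big[x(S)-\phi_K(v(S))\big],$$

and let $\mathcal P_K(v)=\{x\in\Delta_n:W_K(x)=0\}$. The sets $\emptyset$ and $[n]$ contribute zero to the maximum. Thus $W_K\ge0$, and $\mathcal P_K(v)$ is a convex polytope.

**Lemma 2 (Subset-sum barrier).**

1. *The polytope $\mathcal P_K(v)$ contains every $x$ with $\max y/\min y<K$. All levels of all its points lie in one interval $[\lambda K^{-(2^n-2)},\lambda]$, which contains $1$, with $\lambda\le K^{2^{n-1}-1}$.*
2. *The function $W_K$ is nonincreasing along (3).*
3. *Every limit point of a connected curve (3) lies in $\mathcal P_K(v)$.*
4. *A constant connected curve (3) satisfies $\max y/\min y\le K^{n-1}$.*

*Proof.* Suppose that a nonempty proper set $S$ attains the maximum defining $W_K(x)$, and put $s=v(S)$. Compare $S$ with $S\setminus\{i\}$ and with $S\cup\{k\}$. Since $\phi_K$ is concave and its slope drops by a factor of at least $K$ at $s$,

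$$y_i\ge\phi_K'(s-)\ge K\phi_K'(s+)\ge Ky_k\qquad(i\in S,\ k\notin S). \tag{4}$$

(1) If $\max y/\min y<K$, then (4) is impossible, so $W_K(x)=0$. In particular $v\in\mathcal P_K(v)$. The constraints for $\{i\}$ and its complement give $\phi_K'(1)\le y_i\le\phi_K'(0)=:\lambda$, and these two slopes have ratio $K^{2^n-2}$. Pairing complementary sets gives

$$\int_0^1N=\sum_{\emptyset\ne S\ne[n]}(1-v(S))=2^{n-1}-1.$$

By Jensen's inequality, $\lambda^{-1}=\int_0^1K^{-N}\ge K^{-(2^{n-1}-1)}$.

(2) For almost every $t$, we have $\dot W_K=\sum_{i\in S,\,k\notin S}\Phi_{k\to i}$ for a maximizing set $S$. Every term is nonpositive by (3) and (4).

(3) Let $K'>K$. While $W_{K'}>0$, a maximizing set is nonempty and proper, so an edge of the connected graph leaves it. By (4),

$$\dot W_{K'}\le-g_0(1-K/K')\,\phi_{K'}'(1)<0.$$

The curve therefore enters $\mathcal P_{K'}(v)$ in finite time and stays there. Now let $K'\downarrow K$.

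(4) Otherwise two consecutive levels in sorted order have ratio greater than $K$. The nodes above this gap would then lose mass. ∎

Part 4 is a form of the stationary bound in [7].

Consider a constant $\delta$-balanced tensor satisfying Assumption 1. Each solution in $\Delta_n^\circ$ stays in a compact polytope $\mathcal P_{K'}(v)\subset\Delta_n^\circ$ with $K'$ large, so it is a connected curve. Moreover, the compact convex invariant set $\mathcal P_{e^\delta}(v)$ contains an equilibrium, by Brouwer's theorem.

### B. The sharp excursion bound

It is convenient to allow unnormalized *capacities* $v_i>0$, so that node $i$ holds mass $v_iy_i$. A node may also be *clamped*. Its level is then fixed, and its mass means the net amount it has received.

A *move* transfers a positive mass from a node $k$ to a node $i$. It is *$K$-legal* if $y_i<Ky_k$ at its end, and hence throughout. Such a move is performed in finite time by the single flow $\Phi_{k\to i}=Ky_k-y_i$.

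**Lemma 3 (One extra node halves the imbalance).** *Suppose that a finite sequence of $K^2$-legal moves transfers total mass $\mu$ and keeps all levels in an open interval $U\subset(0,\infty)$. Add a node $h$, called a ferry, with capacity $\eta$ and a fixed initial level in $U$. For all small $\eta$ there is a finite sequence of $K$-legal moves, each involving $h$, that keeps all levels in $U$. It transfers total mass $2\mu+O(\eta)$ and reproduces the final masses of the old nodes up to $O(\eta)$.*

*Proof.* Consider an original move $k\to i$ with final levels $y_k',y_i'$, and put $\bar y=(y_k'y_i')^{1/2}\in U$. Then $\bar y<Ky_k'$ and $y_i'<K\bar y$.

First bring $h$ to level $\bar y$, by drawing from $k$ if it is too low or by emptying into $i$ if it is too high. This transfers mass $O(\eta)$. Then pass the original mass along $k\to h\to i$ in portions of size at most $\eta^2$, so that $\bar y\le y_h\le\bar y+\eta$.

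Treat the original moves in turn. The old levels stay within $O(\eta)$ of their original path. The finitely many strict inequalities therefore make every new move legal for small $\eta$. ∎

**Theorem 1 (Optimal gain).** *Let the tensor be measurable and locally bounded in time, and $\delta$-balanced at the same $v$ at all times. The solution with $x(0)=v$ satisfies*

$$x_i(t)/v_i\le\exp\big((2^{n-1}-1)\delta\big)\qquad(t\ge0).$$

*For every $n$ and $\delta$, no smaller constant is valid for all such $v$ and tensors, even when $R=1$.*

*Proof.* The bound follows from Lemma 2(1) and (2) with $K=e^\delta$.

For sharpness we prove the following by induction on $n$, for all $K>1$. With suitable capacities, $K$-legal moves starting from $y=\mathbf 1$ can bring some level above any number smaller than $K^{2^{n-1}-1}$.

This is trivial for one node. On $n-1$ nodes, $K^2$-legal moves nearly reach $(K^2)^{2^{n-2}-1}=K^{2^{n-1}-2}$. Lemma 3 reproduces them by $K$-legal moves with a small ferry. Filling the ferry from the highest node then gains a further factor arbitrarily close to $K$. ∎

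**Interpretation.** The same ferry serves every transfer, so each added node doubles the number of biased steps that a unit of mass can take. The resulting recursion is that of the Tower of Hanoi.

### C. Global and local stability

In this subsection the tensor is constant and $\delta$-balanced, and Assumption 1 holds. Fix an equilibrium $x^*\in\mathcal P_{e^\delta}(v)$ and put $z_i=x_i/x_i^*$.

**Lemma 4 (Recentering).** *Suppose that $n\delta\le1/4$ and $0<R\rho\le1/4$. While $\|\log z\|_\infty\le\rho$, a solution of (1) is a connected curve (3) with $v$ replaced by $x^*$ and $K$ replaced by*

$$K_\rho=\exp\big(\tfrac43\,nR\delta\rho\big).$$

*Proof.* Orient a channel $e=(\{i,k\},I)$ from $k$ to $i$. Let $p_e$ and $q_e$ be its forward and backward flows at $x^*$. By (2) and Lemma 2(4), $|p_e/q_e-1|\le e^{n\delta}-1$.

The net flow through $e$ at $x$ is $z^I(p_ez_k-q_ez_i)$. The equilibrium net flows $p_e-q_e$ cancel at every node, so subtracting them does not change $\dot x$. The remaining flow is

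$$q_ez^I\Big[z_k-z_i+\Big(\frac{p_e}{q_e}-1\Big)\Big(1-\frac1{z^Iz_k}\Big)z_k\Big]. \tag{5}$$

Since $(e^{n\delta}-1)(e^{R\rho}-1)\le\frac43nR\delta\rho$, this is at most $q_ez^I(K_\rho z_k-z_i)$. The estimate holds for either orientation, and $q_ez^I$ is bounded away from zero. Summing over $I$ gives (3). ∎

**Theorem 2 (Global asymptotic stability).** *If $\delta\le2^{-n-1}/(nR)$, then $x^*$ is globally asymptotically stable in $\Delta_n^\circ$.*

*Proof.* Lemma 4 applies to every $\rho\in(0,2^n\delta]$. By Lemma 2(1),

$$\|\log z\|_\infty\le(2^n-2)\log K_\rho<\tfrac23\rho\qquad\text{on }\mathcal P_{K_\rho}(x^*). \tag{6}$$

The limit points of any solution lie in $\mathcal P_{e^\delta}(v)$, as does $x^*$. Hence eventually $\|\log z\|_\infty\le2^n\delta$.

If eventually $\|\log z\|_\infty\le\rho$, then Lemma 4, Lemma 2(3) and (6) show that eventually $\|\log z\|_\infty\le\frac23\rho$. Iterating proves convergence.

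Finally, $\mathcal P_{K_\rho}(x^*)$ is a neighborhood of $x^*$. By Lemma 2(2) and (6), a solution starting in it cannot reach $\|\log z\|_\infty=\rho$. This proves Lyapunov stability. ∎

**Remark 1 (Nearly uniform balanced states).** Let $v_{\min}=\min_iv_i$, and replace $K^{-N(s)}$ by $K^{-s/v_{\min}}$ in the definition of $\phi_K$. Comparing the mean slopes on $[s-v_{\min},s]$ and $[s,s+v_{\min}]$ again gives $y_i\ge Ky_k$ in (4). The exponent $2^n-2$ then becomes $1/v_{\min}$. Since $x^*_{\min}\ge e^{-n\delta}v_{\min}$, the same proof gives global stability whenever $\delta\le v_{\min}/(3nR)$.

**Theorem 3 (Local stability).** *If $\delta\le1/(Rn^4)$, then $x^*$ is the only equilibrium in $\Delta_n^\circ$, and the Jacobian at $x^*$ is Hurwitz on $\mathbf 1^\perp$.*

*Proof.* *Step 1 (uniqueness).* For a second equilibrium, Lemma 2(4) gives $0<\rho:=\|\log z\|_\infty\le2(n-1)\delta$. Lemma 4 and Lemma 2(4) then give $\rho\le(n-1)\log K_\rho<\rho$, a contradiction.

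*Step 2 (the eigenvalue equation).* Orient each channel once, and put

$$b_e=\mathbf e_i-\mathbf e_k,\qquad X=\operatorname{diag}(x^*),\qquad G=-\sum_eq_eb_eb_e^\top X^{-1}.$$

The matrix $G$ generates an irreducible reversible Markov chain. Suppose that $Xu$ is a complex eigenvector of the Jacobian with $\mathbf 1^\top Xu=0$ and eigenvalue $\lambda$, where $\operatorname{Re}\lambda\ge0$. Linearizing (5) gives

$$(\lambda-G)Xu=\sum_eq_e\psi_eb_e,\qquad|\psi_e|\le R(e^{n\delta}-1)\|u\|_\infty.$$

On $\mathbf 1^\perp$ we have $(\lambda-G)^{-1}=\int_0^\infty e^{-\lambda t}e^{tG}dt$. Also, $X^{-1}e^{tG}$ is symmetric. Hence, with $\pi(t)=e^{tG}\mathbf e_j$,

$$|u_j|\le\max_e|\psi_e|\int_0^\infty\sum_e\big|q_eb_e^\top X^{-1}\pi(t)\big|\,dt. \tag{7}$$

*Step 3 (total current).* The integrand is the total absolute current of the chain. Sort the nodes by $\pi_l/x_l^*$. Every current runs downward in this order, and each of the $n-1$ cuts between consecutive nodes carries at most $\frac12\|\dot\pi\|_1$.

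Each $\dot\pi_l$ is a combination of at most $n-1$ real exponentials, so it changes sign at most $n-2$ times. Since $0\le\pi_l\le1$, we get $\int_0^\infty|\dot\pi_l|\le n-1$. The integral in (7) is thus at most $n^3/2$. Because $\frac12n^3R(e^{n\delta}-1)<1$, it follows that $u=0$. ∎

## IV. Loss of Global Stability at Exponentially Small Imbalance

### A. Main result and building blocks

**Theorem 4.** *There are constants $C$ and $n_0$ with the following property. For every $n\ge n_0$, some $\delta$-balanced system (1) with $R=2$, with all pairwise coefficients positive, and with*

$$\delta\le2^{-n+C\sqrt n\log n}$$

*has a stable cycle in $\Delta_n^\circ$. Consequently, for $n\ge n_0$ and $R\ge2$,*

$$\frac{2^{-n-1}}{nR}\le\delta_{\rm gl}(n,R)\le2^{-n+C\sqrt n\log n}.$$

The idea is to use the ferries of Lemma 3 to pump mass from a low reservoir $L$ to a high reservoir $H$. A small return flow powers a controller, and the controller operates the ferries. To retain the base $2$, the controller must have $o(n)$ nodes.

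A *form* is a nonzero affine function of the levels with nonnegative coefficients. A *link* from $k$ to $i$ carries the flow $w(\kappa y_k-y_i)$. Its *weight* $w$ is a form, and its *bias* $\kappa$ belongs to $\{e^{-\delta},1,e^\delta\}$. A network of links with finite positive capacities becomes a $\delta$-balanced system (1) with $R=2$ once capacities and masses are divided by their respective totals.

Until the last two steps of the construction, we clamp $y_L=\varepsilon$ and $y_H=1/\varepsilon$. A *cell* $c$ has capacity $\omega\tau_c$. It is joined to $H$ and $L$ by unbiased links of weights $\omega\varepsilon p$ and $\omega q$, where $p$ and $q$ are forms in the levels of cells. Thus

$$\tau_c\dot y_c=\varepsilon p\,(y_H-y_c)-q\,(y_c-y_L). \tag{8}$$

The common factor $\omega>0$ scales the flow drawn from the reservoirs and does not appear in (8).

A *gate* is a cell for which we temporarily set $\tau_c=0$. Its level is

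$$y_c=\operatorname{sat}(p/q),\qquad \operatorname{sat}(t)=\frac{t+\varepsilon}{1+\varepsilon t}.$$

A *circuit* is a finite set of cells in which the dependencies among gates are acyclic.

### B. A signal generator of bounded size

The pumping schedule will be very long. The next lemma stores it in one real parameter.

**Lemma 5.** *There are absolute constants $C_0,\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, and let $\theta:\mathbb R\to[0,1]$ be a $T$-periodic step function. Then there are numbers $\bar\xi_0\in[9,10]$ and $\bar\xi_1\in[12,14]$, and a sequence of circuits with at most $C_0$ cells, each having a stable cycle of period $T$. Along these cycles, the level $\sigma$ of one cell converges in $L^1(0,T)$ to*

$$\operatorname{sat}\big(\bar\xi_0+(\bar\xi_1-\bar\xi_0)\theta(t)\big). \tag{9}$$

*Proof.* *Step 1 (a model system).* Put $J_0=[9,11]$, $J_1=[12,14]$ and $J_*=[15,17]$. Fix a smooth family $f_a:\mathbb R\to[1,25]$, $a\in[2,18]$, with

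$$f_a(\xi)=13+10(\xi-10-3d)\ \text{ on }J_d\ \ (d=0,1),\qquad f_a(\xi)=a+5(\xi-16)^2\ \text{ on }J_*.$$

Fix a smooth planar system, the clock, with a stable cycle $c(t)$ in the positive quadrant. Choose smooth functions $\chi_1,\chi_2\ge0$ such that $\chi_1(c(t))$ and $\chi_2(c(t))$ have integral one over a period and are supported in its first and second half, respectively. Consider

$$\dot\zeta=\lambda\chi_1(c)\,(f_a(\xi)-\zeta),\qquad\dot\xi=\lambda\chi_2(c)\,(\zeta-\xi).$$

The period map is $\zeta'=f_a(\xi)+e^{-\lambda}(\zeta-f_a(\xi))$, $\xi'=\zeta'+e^{-\lambda}(\xi-\zeta')$. The system has the constant solutions $\xi=\zeta=29/3$ and $\xi=\zeta=13$.

*Step 2 (realization by cells).* As $\varepsilon\to0$, gates compute quotients of forms, with $C^1$ convergence on compact sets of positive inputs. They therefore compute sums and products as well.

Approximate each of the four model equations in $C^1$, jointly in the state and $a$, by a difference $F^+-F^-$ of nonzero polynomials with nonnegative coefficients. The two clock equations should involve only the clock variables. Realize each equation by (8) with $\tau_c=1$, where $p\approx F^+$ and $q\approx F^-/y_c$ are supplied by gates. The parameter $a$ enters as a constant form.

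Fix a small absolute constant $\eta$. Choose $\lambda$ large, then the polynomials, and then $\varepsilon_0$. This gives a circuit of absolute size whose clock still has a stable cycle. Its period map is

$$\Pi_a(\xi,\zeta)=\big(f_a(\xi)+e_1,\ f_a(\xi)+e_2\big),\qquad\|e_1\|_{C^1},\ \|e_2\|_{C^1}\le\eta,$$

for $(\xi,\zeta,a)\in[1,25]^2\times[2,18]$.

*Step 3 (a stable orbit for every word).* Let $d_1\dots d_N$ be a binary word, and fix $\xi_0\in J_*$. We seek $a$ and a periodic orbit $P_j=(\xi_j,\zeta_j)$, $j\in\mathbb Z/(N+1)$, with $\xi_j\in J_{d_j}$ for $j\ne0$. The orbit equations are

$$\begin{aligned}\xi_j&=10+3d_j+\tfrac1{10}\big(\xi_{j+1}-13-e_1(P_j,a)\big)\qquad(j\neq0),\\ a&=\xi_1-5(\xi_0-16)^2-e_1(P_0,a),\\ \zeta_{j+1}&=\xi_{j+1}+(e_2-e_1)(P_j,a).\end{aligned} \tag{10}$$

For small $\eta$, the right sides map the box $\xi_j\in J_{d_j}$, $\zeta_j\in[8,18]$, $a\in[2,18]$ into itself. They contract the norm $\max(|\xi_j|,|\zeta_j|/2,|a|/2)$ by a factor of at most $2/3$. Hence (10) has a unique solution in the box, which is continuous in $\xi_0$.

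Each factor of the monodromy matrix has the form

$$f_a'(\xi_j)\begin{pmatrix}1&0\\1&0\end{pmatrix}+O(\eta),$$

so its determinant has modulus less than one. At $\xi_0=17$, all slopes $f_a'(\xi_j)$ equal $10$. Every factor then maps the cone $\{(u_1,u_2):|u_2|\le2u_1\}$ strictly into itself, so the product has positive trace. At $\xi_0=15$, exactly one slope is $-10$, so the trace is negative.

At some intermediate $\xi_0$ the trace vanishes. Both multipliers then have modulus $|\det|^{1/2}<1$, so for the corresponding $a$ the circuit has a stable cycle. Rescale the four time constants to make its period $T$.

*Step 4 (encoding the signal).* For fixed $a$ and $d\in\{0,1\}$, the first and third lines of (10) also yield a fixed point of $\Pi_a$ in $J_d\times[8,18]$. It is continuous in $a$, and its trajectory is close to the corresponding constant solution of Step 1. The means of $\xi$ along these two trajectories therefore satisfy $\bar\xi_0(a)\in[9,10]$ and $\bar\xi_1(a)\in[12,14]$.

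By the contraction estimate, at distance $l$ from both ends of a run of the letter $d$, the point $P_j$ is within $O((2/3)^l)$ of this fixed point.

Take $N=k^2$ and split the word into $k$ equal blocks. Let each block be a run of ones followed by a run of zeros. Choose the proportion of ones within $1/k$ of the mean of $\theta$ on the corresponding $k$-th part of $[0,T]$. Along a subsequence, the parameters $a$ converge to some $a_\infty$. Then $\xi(t)$ is bounded and converges weakly to $\bar\xi_0+(\bar\xi_1-\bar\xi_0)\theta(t)$, where $\bar\xi_d=\bar\xi_d(a_\infty)$.

Add a cell $\sigma$ with $p=\xi$ and $q=1$. Its equation is linear and exponentially stable. For fixed $\tau_\sigma$, its periodic solution converges uniformly to the periodic solution driven by the weak limit of $\xi$. As $\tau_\sigma\to0$, the latter converges in $L^1$ to (9). A diagonal sequence completes the proof. ∎

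### C. Proof of Theorem 4

Let $m$ be a large integer, and put

$$\varepsilon=e^{-10m},\qquad\delta=40m2^{-m},\qquad K=e^\delta.$$

Then $(\sqrt K)^{2^m}=\varepsilon^{-2}$. The implied constants in Steps 1–4 are absolute.

*Step 1 (a pumping schedule).* Introduce a node $M$ of capacity one. Stage 1 moves unit mass from $L$ to $M$, raising $y_M$ from $1$ to $2$. Stage 2 moves unit mass from $M$ to $H$, lowering $y_M$ from $2$ to $1$. Both moves are $\varepsilon^{-2}$-legal.

Apply Lemma 3 $m$ times to each stage, omitting $H$ from stage 1 and $L$ from stage 2. Use the same ferries $h_1,\dots,h_m$ in both stages, starting each stage at level $1$. For suitably small capacities, each stage becomes a sequence of $\sqrt K$-legal moves with these properties:

- Every move involves $h:=h_m$, and the total transferred mass is at most $3^m$.
- The participating levels lie in $(\varepsilon/2,3)$ in stage 1 and in $(1/2,2/\varepsilon)$ in stage 2.
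- The change of the mass vector is within $1/10$, in $\ell^1$, of that of the original move.

*Step 2 (addressing the moves).* There are $2(m+2)$ types of moves. Write $(j,+)$ for $j\to h$ and $(j,-)$ for $h\to j$. As in a memory array, give the types distinct addresses $(\alpha,\beta)\in\{0,\dots,s-1\}^2$, where $s=O(\sqrt m)$. Arrange that $\beta=0$ exactly when $j=H$.

For each $\alpha$, introduce a node called a *router*, temporarily of capacity zero. Join it to $h$ by an unbiased link of weight $A_\alpha$. For the type $(j,\pm)$ with address $(\alpha,\beta)$, add a link from $j$ to router $\alpha$ with bias $K^{\pm1}$ and weight $w_jB_\beta$. Here $w_H=\varepsilon$, and $w_j=1$ otherwise. We call $A_\alpha$ and $B_\beta$ the *selectors*.

Ideally, during a move of this type, $A_\alpha=B_\beta=1$ and all other selectors vanish. The flow from $j$ to $h$ is then

$$\frac{w_j}{1+w_j}\big(K^{\pm1}y_j-y_h\big).$$

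Every other router has at most one open link and carries no flow. Assign level $1$ to routers with no open link.

Since the move is $\sqrt K$-legal and $\delta\le1$, the displayed flow has the required direction and magnitude at least $\delta w_jy_j/12$. We have $w_jy_j\ge\varepsilon/2$ in stage 1 and $w_jy_j\ge1/2$ in stage 2. The two stages therefore take times

$$T_1=O\big(3^m/(\delta\varepsilon)\big),\qquad T_2=O(3^m/\delta). \tag{11}$$

Put $T=T_1+T_2$, and let $\theta(t)=(s\alpha+\beta)/s^2$ encode the current address. Apply Lemma 5 to $\theta$.

*Step 3 (decoding the address).* The function $u\mapsto\log\operatorname{sat}(e^u)$ is odd, and its derivative is

$$\frac{1-\varepsilon^2}{1+\varepsilon^2+2\varepsilon\cosh u}.$$

It is thus increasing, and concave for $u\ge0$. Since $\operatorname{sat}(1/\varepsilon)\ge\varepsilon^{-0.9}$,

$$|\log\operatorname{sat}(t)|\ge0.9\min(|\log t|,10m).$$

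Consider the two-gate map $t\mapsto\operatorname{sat}(t/\operatorname{sat}(1/t))$ on $[\varepsilon,1/\varepsilon]$. It preserves the sign of $\log t$, and it sends $|\log t|$ to at least $\min(1.7|\log t|,9m)$.

Given forms $p$ and $q$, start from $t=\operatorname{sat}(p/q)$, apply this map $O(\log m)$ times, and output

$$\varepsilon^{0.7}\operatorname{sat}\big(t/(1+\varepsilon^{0.7}t)\big).$$

The output is a multiple of a gate level, so it is itself a form. Provided $|\log(p/q)|\ge m^{-2}$, it equals

$$1+O(\varepsilon^{0.2})\ \text{ if }p>q,\qquad O(\varepsilon^{1.6})\ \text{ if }p<q. \tag{12}$$

We can therefore test affine inequalities, after moving negative terms to the other side.

Put $\nu=s^2(\sigma-\bar\xi_0)/(\bar\xi_1-\bar\xi_0)$. At the signal (9), $\nu=s\alpha+\beta+O(m\varepsilon)$. Decode it in three rounds:

1. For $1\le j<s$, the tests $\nu>js-\frac12$ give the indicators of $\alpha\ge j$. Their sum $\hat\alpha$ approximates $\alpha$.
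2. The tests $\nu-s\hat\alpha>j-\frac12$ give the indicators of $\beta\ge j$.
3. Testing whether consecutive indicators differ by more than $\frac12$ gives the selectors $A_j$ and $B_j$. The indicators for $j=0$ and $j=s$ are the constants $1$ and $0$.

Each test has terms of total size $O(m)$, and it holds or fails by at least $1/4$. Hence (12) applies to all of them. The decoder uses $O(\sqrt m\log m)$ gates.

The selectors are positive continuous functions of $\sigma\in[\varepsilon,1/\varepsilon]$. Take a circuit far enough along the sequence in Lemma 5. The selectors then follow their ideal values with the errors in (12), plus an $L^1$ error as small as we wish.

*Step 4 (the pump delivers mass).* Eliminating the routers leaves an inhomogeneous linear $T$-periodic system for the masses of $M$ and the ferries. All weights are positive, and every node is connected to a reservoir. The homogeneous monodromy matrix is therefore nonnegative, with column sums less than one. So there is a positive periodic solution that attracts all others, and the generator, decoder and pump together have a stable cycle.

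Compare the actual motion with a reference motion that repeats the ideal schedule. Reset the reference to its nominal state at the start of each stage. By Step 1, the resets total at most $1/5$ per period in $\ell^1$.

Define the *drive* of a link as the flow it would carry at the reference levels if its selector were $1$. Its *defect* is its drive times the error in its selector. In stage 1, all levels except $y_H$ are $O(1)$, and $w_Hy_H=1$, so all drives are $O(1)$. In stage 2, all drives are $O(1/\varepsilon)$. The only ideally open links with nonzero drive are the two performing the current move.

By (11) and (12), the absolute defects integrate over one period to

$$O(3^m\varepsilon^{0.2})+O\big(m\varepsilon^{1.6}(T_1+T_2/\varepsilon)\big)=O(3^m\varepsilon^{0.2}+6^m\varepsilon^{0.6}),$$

plus an arbitrarily small term. For large $m$ we can make the total less than $1/10$.

Let $E(t)$ be the actual mass vector minus the reference one. For a reservoir, count only the net mass received from the routers. A router passes on whatever it receives, in nonnegative proportions that sum to one. Between resets, therefore,

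$$\dot E=G(t)E+\varrho(t).$$

Here $G(t)$ has nonnegative off-diagonal entries and zero column sums, and $\|\varrho\|_1$ is at most twice the sum of the absolute defects. The propagator of $G$ does not expand the $\ell^1$ norm, so $\|E\|_1$ grows by at most $2/5$ per period.

The reference delivers one unit to $H$ per period. Thus the mean flow from the routers into $H$ is positive on the stable cycle.

Now give the gates a small time constant $\tau>0$ and the routers capacity $\tau$. The Jacobian of these fast variables is triangular with negative diagonal. By Lemma 1, the stable cycle and its positive mean flow persist.

*Step 5 (regulating the reservoirs).* Clamp instead $y_H=1/\varepsilon+b$ and $y_L=\varepsilon-b$. The stable cycle depends smoothly on $b$ near $0$. So does the mean flow $\Gamma(b)$ from the routers into $H$, and $\Gamma(0)>0$.

Add a cell $u_1$ with $p=u_1+u_2$, $q=\gamma u_2$ and time constant one. Add also a gate $u_2$ with $p=1$ and $q=u_1$. Write $u_2=U(u_1,b)$ and $\dot u_1=F(u_1,b,\gamma)$. Up to $O(\varepsilon)$ in $C^1$,

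$$U=1/u_1-b,\qquad F=u_1+U-\gamma\,(u_1+b)\,U.$$

For $u_1\in[0.9,1.1]$, choose $\gamma=u_1+1/u_1+O(\varepsilon)$ so that $F(u_1,0,\gamma)=0$. Along this curve,

$$F_{u_1}=1-u_1^{-2}+O(\varepsilon),\qquad F_b=-1+u_1^2-u_1^{-2}+O(\varepsilon)<-\tfrac12.$$

Let $u_1$ increase from $0.9$ toward the first zero of $F_{u_1}$. The equilibrium is stable, and its sensitivity at fixed $\gamma$, namely $du_1/db=-F_b/F_{u_1}$, tends to $-\infty$. Hence $du_2/db\to+\infty$. Fix $\gamma$ so that the equilibrium value $u_2(b)$ satisfies

$$u_2'(0)/u_2(0)>\Gamma'(0)/\Gamma(0). \tag{13}$$

Then give $u_2$ a small positive time constant. This preserves the equilibrium and its stability.

The network now has $m+O(\sqrt m\log m)$ nodes. Given a large $n$, take $m=n-\lceil C'\sqrt n\log n\rceil$ with $C'$ large enough. Add cells with $p=q=1$ until there are exactly $n$ nodes.

Join $H$ to $L$ by an unbiased link of weight $\ell u_2$. The mean net flow into $H$ is then

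$$\Psi(b)=\Gamma(b)-\omega D(b)-\ell\,u_2(b)\,(1/\varepsilon-\varepsilon+2b).$$

Here $\omega D(b)$ is the mean flow drawn by the cells, and $D$ is smooth and independent of $\omega$. Choose $\ell$ so that $\Psi(0)=0$. For small $\omega>0$ we have $\ell>0$, and (13) gives $\Psi'(0)<0$.

*Step 6 (releasing the reservoirs).* Give $L$ and $H$ capacity $1/\mu$, and fix the total mass at $(\varepsilon+1/\varepsilon)/\mu$. Then

$$y_H=1/\varepsilon+b,\qquad y_L=\varepsilon-b-\mu\sum_{i\ne L,H}v_iy_i,$$

and $\dot b$ is $\mu$ times the net flow into $H$. At $\mu=0$ these are the clamped equations.

Let $Y$ be coordinates on a section transverse to the clamped cycle. The return map is smooth and has the form

$$(Y,b)\mapsto\big(\Pi(Y,b,\mu),\ b+\mu\,g(Y,b,\mu)\big).$$

At $\mu=0$, the first component has a fixed point $Y(b)$ at which $\partial_Y\Pi$ has spectral radius less than one. Moreover $g(Y(b),b,0)=T(b)\Psi(b)$, where $T(b)$ is the period.

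Since $\Psi(0)=0$ and $\Psi'(0)\ne0$, the implicit function theorem solves $\Pi=Y$, $g=0$ for small $\mu$. All but one of the multipliers of this fixed point are close to those of $\partial_Y\Pi$.

The remaining multiplier perturbs the simple eigenvalue $1$, whose right and left eigenvectors are $(Y'(0),1)$ and $(0,1)$. It therefore equals

$$1+\mu\,T(0)\Psi'(0)+O(\mu^2),$$

which lies in $(0,1)$ for small $\mu>0$. The closed network thus has a stable cycle on which all levels are positive.

Finally, add unbiased links of small constant weight between all pairs of nodes. The stable cycle persists. After normalization we have a system (1) with $R=2$ and

$$\delta=40m2^{-m}\le2^{-n+C\sqrt n\log n}.$$

This gives the upper bound on $\delta_{\rm gl}$. The lower bound is Theorem 2. ∎

### D. Discussion and implications

**Local versus global robustness.** For large $n$, Theorem 3 applies to the system just constructed. Its equilibrium is unique and exponentially stable, and any two levels there agree within a factor $e^{(n-1)\delta}=1+2^{-n+o(n)}$. Yet an open set of initial states converges to a cycle on which $y_H/y_L\approx e^{20m}$. Both attractors persist under small changes of the tensor. This is consistent with [1], whose perturbation estimates are local.

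**Thermodynamic reading.** The affinity of a simple cycle of channels is the sum of $\log(a_{ikI}/a_{kiI})$ along it. A $\delta$-balanced tensor has all affinities at most $n\delta$. Conversely, if all affinities are at most $\mathcal F$, then choosing $v$ to balance a spanning tree of channels makes the tensor $\mathcal F$-balanced. For fixed $R\ge2$, the infimum of the largest affinity over connected systems (1) with a stable cycle in $\Delta_n^\circ$ is therefore also $2^{-n+o(n)}$.

**Design implications.** By Remark 1, global stability can fail at exponentially small imbalance only if $v_{\min}$ is exponentially small, for fixed $R$. A designer who keeps the balanced shares comparable retains a polynomial margin.

## V. Illustrative Examples

The following values come directly from the bounds above. No simulations were performed.

*a) Static and dynamic displacement.* Take $n=30$ and $\delta=10^{-8}$. Every positive equilibrium of every connected $\delta$-balanced system has all levels within $3\times10^{-7}$ of $1$. By Theorem 1, for suitable $v$, switching the weights can raise a level above $200$.

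*b) Uniform balanced state.* The first experiment in [1] has $n=8$, $R=3$ and $v=\mathbf 1/8$. For every connected base matrix, Remark 1 guarantees global stability under all tensor perturbations that are $\delta$-balanced at $v$ with $\delta\le1/576$, however small the spectral gap is.

## VI. Conclusion

For connected flow-conservation systems of fixed maximal order $R\ge2$, the worst-case relative tolerance of TGDB is $2^{-n+o(n)}$ for global stability. It is at least $1/(Rn^4)$ for local stability. The gap comes from a pump of exponential gain that three-body interactions can operate autonomously.

The lower-order term in the exponent remains undetermined. The construction also uses large $n$ and widely separated rates, so the exact margins of small hypergraphs remain open.
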